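\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{asn}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ci}{CI}
\DeclareMathOperator{\cv}{cv}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\bar{p}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{The Exact Limits of Double Robustness\\ for Local Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local projection (LP) confidence intervals for impulse responses are known to survive moving average misspecification of size $T^{-\zeta}$ when $\zeta>1/4$. We determine how much misspecification any procedure can survive. Let the moving average coefficients be absolutely summable with decay index $s\geq0$. With as many shocks as variables, uniformly centered root-$T$ inference is possible if and only if $\zeta+s>1/4$. With more shocks than variables, the condition is $\zeta>1/4$ for every $s$. Least-squares LP attains this boundary, even for misspecification that does not vanish, and its lag length may be picked from a wide range by any data-dependent rule. For $s=0$ and $0<\zeta\leq1/4$, we obtain the worst-case LP bias in closed form. Under Gaussian shocks, the resulting bias-aware LP interval is asymptotically the shortest valid fixed-length interval, including the constant.
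\end{abstract}

\section{Introduction}

Applied macroeconomists often choose local projections (LPs; Jord\`a, 2005) over vector autoregressions (VARs) because they distrust any finite-order model of the dynamics. Montiel Olea, Plagborg-M{\o}ller, Qian, and Wolf (2026), henceforth MPQW, supplied a theory for this choice. They add a moving average (MA) term of size $T^{-\zeta}$ to a VAR and show that LP is doubly robust: its bias is only of order $T^{-2\zeta}$. The usual LP confidence interval is therefore valid when $\zeta>1/4$. This is a sufficient condition for one estimator with a fixed number of lags. It leaves open whether the exponent $1/4$ is a limitation of the estimator or of the data, and what should be done when the misspecification is larger.

In this paper we find the exact boundary and show that LP reaches it. We describe the MA term by its size $T^{-\zeta}$ and by an index $s\geq0$ of how fast its coefficients decay. MPQW's assumption corresponds to $s=0$. We also allow $\zeta=0$, so that the misspecification need not vanish.

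Our first result strengthens their double robustness theorem. With as many shocks as variables, an LP with $p$ lags has bias of order $T^{-2\zeta}p^{-2s}$. The expansion holds simultaneously for all lag lengths up to $o(T/\log^2T)$ and needs only four moments. The conventional interval is thus valid whenever $\zeta+s>1/4$, provided enough lags are used, and its validity is unaffected by searching over lag lengths.

Our second result is that no procedure can do better. If $\zeta+s\leq1/4$, there are asymptotically indistinguishable models whose impulse responses differ by at least the order of a standard error. If shocks outnumber variables, fast decay does not help at all, and the boundary stays at $\zeta=1/4$.

Our third result concerns the far side of the boundary in MPQW's own parameter space, $s=0$. We derive the leading LP bias and its exact range. We then show that the same range is hidden from every estimator. It follows that a recentered LP interval with a bias-aware critical value has the smallest possible asymptotic length among fixed-length intervals.

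\paragraph{Literature.}
The model and the product form of the omitted-lag bias are due to MPQW. The closest later work is Guo, Wang, and Xu (2026). Under their local VARMA specification, a fixed number of extra lags buys extra robustness; two extra lags, for example, can handle misspecification of order close to $T^{-1/6}$. Xu (2026) establishes the validity and efficiency of LP with a diverging lag length in infinite-order models. Both papers allow unit roots and conditional heteroskedasticity, which we do not. To our knowledge, neither the boundary nor the optimal interval beyond it has been determined in this literature.

Long autoregressions have been known to handle sufficiently smooth fixed misspecification since Berk (1974) and Lewis and Reinsel (1985), and Kuersteiner (2005) allows data-dependent lag lengths. The classical conditions are that $p^3/T\to0$ and that the omitted coefficients sum to $o(T^{-1/2})$ in norm. At $\zeta=0$ they can hold throughout our parameter space only if $s>3/2$, whereas the boundary is $s=1/4$. Reaching it takes far more than $\sqrt T$ lags. So many controls can be harmless under strict exogeneity (Cattaneo, Jansson, and Newey, 2018), but under weak exogeneity they can cause first-order bias (Mikusheva and S{\o}lvsten, 2024).

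We borrow several ideas. The exponent $1/4$ is familiar from quadratic functionals of independent data (Bickel and Ritov, 1988; Robins et al., 2009). Remote lags and non-invertibility are known obstacles to time series inference (Faust, 1999; Lippi and Reichlin, 1994). Bias-aware intervals follow Donoho (1994) and Armstrong and Koles\'ar (2021), and MPQW apply them to VARs. Our counting argument adapts the moment method for random Toeplitz matrices (Bryc, Dembo, and Jiang, 2006).

\paragraph{Outline.}
Section~\ref{sec:frame} sets up the model. Section~\ref{sec:bound} establishes the boundary. Section~\ref{sec:beyond} derives the worst-case bias and the optimal interval beyond it. Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $e_i$ for the $i$-th unit vector. For a filter $F(L)=\sum_\ell F_\ell L^\ell$, let $|F|_1\equiv\sum_\ell\|F_\ell\|$. The constant $C$ may change from line to line but never depends on $T$, on a lag length, or on the order of an expansion. Bounds are asserted for all sufficiently large $T$.

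\section{Framework}\label{sec:frame}

\subsection{Model and assumptions}

We observe $y_1,\dots,y_T$ from the stationary solution of
\begin{equation}\label{eq:model}
A(L)y_t=H[I+T^{-\zeta}\alpha(L)]\eps_t .
\end{equation}
Here $y_t\in\mathbb R^n$, $\eps_t\in\mathbb R^m$, $A(L)=I-\sum_{\ell=1}^{p_0}A_\ell L^\ell$ with $p_0\geq1$, and $\alpha(L)=\sum_{\ell\geq1}\alpha_\ell L^\ell$. Fix $\zeta\geq0$, $s\geq0$, $M>0$, a response variable $i^*\leq n$, a shock $j^*\leq n$, and a horizon $h\geq1$. The parameters $(A,H,\alpha)$ may depend on $T$. We call a sequence of parameters \emph{admissible} if it satisfies the following assumption.

\begin{asn}\label{asn:model}\leavevmode
\begin{enumerate}[i)]
\item $\eps_t$ is i.i.d.\ with a law that does not depend on $T$. Its elements are mutually independent, with mean zero, variance one, and finite fourth moments.
\item $A(L)\to A_\infty(L)$, where $\det A_\infty(z)\neq0$ for $|z|\leq1$.
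\item $H\to H_\infty$. Both have rank $n$, and their first $j^*$ rows have the form $(\tilde H,0)$, where $\tilde H$ is $j^*\times j^*$ and lower triangular with positive diagonal.
\item $\sup_T|\alpha|_1<\infty$ and $\sum_{\ell\geq1}\ell^{2s}\|\alpha_\ell\|^2\leq M^2$.
\item If $\zeta=0$, then $m=n$, $s>0$, and $|\alpha-\alpha_\infty|_1\to0$ for some $\alpha_\infty$ with $\det(I+\alpha_\infty(z))\neq0$ for $|z|\leq1$.
\end{enumerate}
\end{asn}

For $\zeta>0$, $s=0$, and fixed parameters, this is MPQW's local-to-SVAR($p_0$) model with the shock standard deviations absorbed into $H$ and $\alpha(L)$. The bound $M$ is then the one in their Section 4. Our only additional restriction is the rank condition, which prevents added lags from being collinear. Since our results hold along every admissible sequence, for $\zeta>0$ they are uniform over compact sets of $(A,H)$ and over all $\alpha(L)$ that obey the bounds in (iv).

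The decay condition is mild. An absolutely summable $\alpha(L)$ with $\|\alpha_\ell\|=O(\ell^{-2s})$ satisfies it for some $M$. In particular, $s=1/2$ is available whenever $\|\alpha_\ell\|$ is summable and decreasing. Decay will matter only through
\[
\kappa\equiv\begin{cases}s&\text{if }m=n,\\0&\text{if }m>n.\end{cases}
\]

Write $y_t=\Psi(L)\eps_t$, where $\Psi(L)\equiv A(L)^{-1}H[I+T^{-\zeta}\alpha(L)]$. The target is the response to a shock that raises $y_{j^*,t}$ by one unit:
\[
\theta_{h,T}\equiv e_{i^*}'\Psi_he_{j^*}/H_{j^*j^*}.
\]
For $r=0,\dots,h$, let $c_r\equiv\Psi_{h-r}'e_{i^*}/H_{j^*j^*}$, except that the first $j^*$ elements of $c_0$ are set to zero. These vectors have limits $\bar c_r$. Define
\[
\xi_t\equiv\sum_{r=0}^hc_r'\eps_{t+r},\qquad V\equiv\sum_{r=0}^h\|\bar c_r\|^2 .
\]
The rank condition gives $\bar c_h\neq0$, so $V>0$.

\subsection{Estimator}

The LP estimator $\hat\beta_h(p)$ is the least-squares coefficient on $y_{j^*,t}$ in the regression of $y_{i^*,t+h}$ on $y_{1,t},\dots,y_{j^*,t}$ and $y_{t-1},\dots,y_{t-p}$, over $t=p+1,\dots,T-h$. The conventional level-$(1-a)$ interval $\ci(p)$ is $\hat\beta_h(p)$ plus or minus $z_{1-a/2}$ homoskedastic least-squares standard errors. The lag length may depend on the data in any way, subject to the following.

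\begin{asn}\label{asn:lag}
$P(\pl\leq\hat p\leq\pu)\to1$ for deterministic integer sequences with $p_0\leq\pl\leq\pu$ and $\pu(\log T)^2/T\to0$. If $\zeta=0$, then $\pl\to\infty$.
\end{asn}

\section{Robust local projections, up to a sharp boundary}\label{sec:bound}

\subsection{Large-sample distribution and coverage}

Our main result is the following expansion.

\begin{prop}\label{prop:lp}
Under Assumptions~\ref{asn:model} and~\ref{asn:lag},
\[
\hat\beta_h(\hat p)-\theta_{h,T}=\frac1T\sum_{t=1}^T\xi_t\eps_{j^*,t}+O_p\big(T^{-2\zeta}\pl^{-2\kappa}\big)+o_p(T^{-1/2}).
\]
\end{prop}
\begin{proof}See Appendix~\ref{pf:lp}.\end{proof}

MPQW's Proposition 3.1 is the case of fixed parameters, $\zeta>0$, and $\hat p=p_0$.

Intuitively, two errors must be controlled. Omitting the lags beyond $p$ causes a bias that is a product of two terms of size $T^{-\zeta}p^{-\kappa}$, as in MPQW. Estimating $np$ nuisance coefficients causes a second error of order $p/T$, which threatens inference once $p$ exceeds $\sqrt T$. Appendix~\ref{app:further} shows that the second error is also doubly robust. Its main part multiplies the residual covariance matrix by a scalar, which cancels from a regression coefficient. What remains is quadratic in the omitted dynamics.

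\begin{cor}\label{cor:cover}
Impose Assumptions~\ref{asn:model} and~\ref{asn:lag}, and let $T^{1/4-\zeta}\pl^{-\kappa}\to0$. Then
\[
\sqrt T\big(\hat\beta_h(\hat p)-\theta_{h,T}\big)\overset{d}{\to}N(0,V),\qquad P\big(\theta_{h,T}\in\ci(\hat p)\big)\to1-a.
\]
The single choice $\hat p=\lfloor T/\log^3T\rfloor$ meets these conditions whenever $\zeta+\kappa>1/4$.
\end{cor}
\begin{proof}See Appendix~\ref{pf:cover}.\end{proof}

For $\zeta>0$, the variance $V$ is that of the short-lag LP in the correctly specified VAR. The added robustness therefore has no first-order cost.

\subsection{No procedure is more robust}

\begin{prop}\label{prop:lower}
Let the shocks be Gaussian and $\zeta+\kappa>0$. Fix any $(A,H)$ satisfying Assumption~\ref{asn:model}(ii)--(iii). There are a constant $c>0$ and two admissible sequences $(A,H,\alpha^+)$ and $(A,H,\alpha^-)$ such that the total variation distance between the two laws of the data tends to zero, while
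\[
|\theta_{h,T}^+-\theta_{h,T}^-|\geq cT^{-2(\zeta+\kappa)}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

The proof offsets a true response with the autocorrelation generated by a hidden shock. When $m=n$, the hidden shock is one that occurred long before the sample began. When $m>n$, it is a combination of recent shocks that has no effect on impact, and an MA term of order $h+1$ suffices. This is why decay does not help in the second case.

\begin{cor}\label{cor:iff}
Let the shocks be Gaussian and $\zeta+\kappa>0$.
\begin{enumerate}[i)]
\item An estimator $\hat\theta$ with $\sqrt T(\hat\theta-\theta_{h,T})\overset{d}{\to}N(0,V)$ along every admissible sequence exists if and only if $\zeta+\kappa>1/4$.
\item Suppose an interval has asymptotic coverage at least $1-a$ along every admissible sequence. Along the sequences of Proposition~\ref{prop:lower}, its length is at least $cT^{-2(\zeta+\kappa)}$ with asymptotic probability at least $1-2a$.
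\end{enumerate}
\end{cor}
\begin{proof}
Sufficiency in (i) is Corollary~\ref{cor:cover}. Conversely, under $\alpha^+$ both $\sqrt T(\hat\theta-\theta^+_{h,T})$ and $\sqrt T(\hat\theta-\theta^-_{h,T})$ would have centered normal limits. This forces $\sqrt T(\theta^+_{h,T}-\theta^-_{h,T})\to0$. In (ii), the interval contains both responses with asymptotic probability at least $1-2a$.
\end{proof}

Below the boundary, Proposition~\ref{prop:lp} shows that LP attains the best possible rate $T^{-2(\zeta+\kappa)}$. It does so exactly when $\kappa=0$, and up to a logarithmic factor otherwise. The lower bounds concern uniform validity, since $\alpha^\pm$ vary with $T$.

\subsection{Lag length selection}

MPQW (Supplemental Appendix C.3) justify LP inference after selection by the BIC, pointwise in the parameters, for $\zeta\geq1/2$ and a bounded number of lags. They note that their argument does not establish uniform validity. Corollary~\ref{cor:cover} does so for every $\zeta>1/4$ and every rule that selects between $p_0$ and $\pu$ lags. The rule may be an information criterion restricted to that range, or even a search for the largest $t$-statistic. Selection is harmless because all these lag lengths give the same estimate up to a uniformly negligible error.

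When $\zeta\leq1/4<\zeta+\kappa$, the same holds with a floor $\pl$ that grows faster than $T^{(1/4-\zeta)/\kappa}$. We do not claim that an unconstrained information criterion clears this floor.

\section{LP inference beyond the boundary}\label{sec:beyond}

We now sharpen the rates to exact constants. Throughout this section $s=0$ and $0<\zeta\leq1/4$, and any $m\geq n$ is allowed. The only quantitative restriction on the misspecification is then MPQW's bound $\sum_\ell\|\alpha_\ell\|^2\leq M^2$. Worst cases are taken over admissible sequences with given limits $(A_\infty,H_\infty)$.

\subsection{Worst-case bias and coverage}

For a stationary $m$-dimensional process $x_t$, define
\[
Q(x)\equiv\sum_{r=0}^h\bar c_r'E[x_{t+r}x_{j^*,t}].
\]
This is the mean of the LP influence function when the shocks are replaced by $x_t$. Let $v_t\equiv\alpha(L)\eps_t$, and let $v_t^{(p)}$ be its residual from a population projection on $y_{t-1},\dots,y_{t-p}$. With $c(\omega)\equiv\sum_{r=0}^h\bar c_r\exp(\mathrm ir\omega)$, put
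\begin{gather*}
\lambda_\pm(\omega)\equiv\tfrac12\Big\{\operatorname{Re}\,e_{j^*}'c(\omega)\pm\sqrt{\|c(\omega)\|^2-[\operatorname{Im}\,e_{j^*}'c(\omega)]^2}\Big\},\\
b_+\equiv\max_\omega\lambda_+(\omega),\qquad b_-\equiv\min_\omega\lambda_-(\omega).
\end{gather*}
We have $b_-\leq0\leq b_+$. Also $b_-<b_+$, because the square root is at least $\|\operatorname{Re}c(\omega)\|$ and $\bar c_h\neq0$.

\begin{prop}\label{prop:bias}
Under Assumptions~\ref{asn:model} and~\ref{asn:lag},
\[
\hat\beta_h(\hat p)-\theta_{h,T}=\frac1T\sum_{t=1}^T\xi_t\eps_{j^*,t}+T^{-2\zeta}b_T(\hat p)+o_p(T^{-2\zeta}),\qquad b_T(p)\equiv Q(v^{(p)}).
\]
Moreover, $M^2b_-\leq b_T(p)\leq M^2b_+$ for every $p$. Each bound is approached arbitrarily closely by admissible sequences, simultaneously for all $p\leq\pu$.
\end{prop}
\begin{proof}See Appendix~\ref{pf:bias}.\end{proof}

The worst-case bias thus does not depend on the lag length. Without a decay condition, the misspecification can always be placed beyond the included lags.

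\begin{cor}
Let $\zeta=1/4$, and let $\hat p=p$ be non-random and satisfy Assumption~\ref{asn:lag}. The infimum of $\liminf_TP(\theta_{h,T}\in\ci(p))$ over admissible sequences equals
\[
P\Big(\big|N(0,1)+M^2\max\{b_+,-b_-\}/\sqrt V\big|\leq z_{1-a/2}\Big).
\]
\end{cor}
\begin{proof}Combine Proposition~\ref{prop:bias} with the two limits in Appendix~\ref{pf:cover}.\end{proof}

For example, take $n=m=p_0=1$ and $A_1\in[0,1)$. Then $\max\{b_+,-b_-\}=\sum_{r=0}^{h-1}A_1^r$ and $V=\sum_{r=0}^{h-1}A_1^{2r}$. For $h=M=1$, a nominal 90\% interval has worst-case coverage of 74\%.

\subsection{Optimal bias-aware inference}

Let $\cv_{1-a}(b)$ be the $1-a$ quantile of $|N(b,1)|$, and let $B\equiv M^2(b_+-b_-)/2$. Define the recentered estimator and the half-length
\[
\tilde\beta_h\equiv\hat\beta_h(p)-T^{-2\zeta}M^2\frac{b_++b_-}2,\qquad
\chi_T\equiv\sqrt{V/T}\,\cv_{1-a}\big(T^{1/2-2\zeta}B/\sqrt V\big).
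\]

\begin{prop}\label{prop:minimax}
Let $a\in(0,1/2)$ and $\epsilon\in(0,1)$.
\begin{enumerate}[i)]
\item If $\hat p=p$ is non-random and satisfies Assumption~\ref{asn:lag}, then along every admissible sequence
\[
\liminf_{T\to\infty}P\big(|\tilde\beta_h-\theta_{h,T}|\leq(1+\epsilon)\chi_T\big)\geq1-a.
\]
\item Let the shocks be Gaussian. For every estimator $\hat\theta$ there is an admissible sequence along which
\[
\liminf_{T\to\infty}P\big(|\hat\theta-\theta_{h,T}|\leq(1-\epsilon)\chi_T\big)<1-a.
\]
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{pf:minimax}.\end{proof}

Under Gaussian shocks, no bias correction, VARMA estimator, or lag selection scheme can therefore deliver an asymptotically shorter fixed-length interval than the recentered LP with $p_0$ lags. The constants $V$ and $b_\pm$ are continuous functions of $A_\infty(L)$ and $H_\infty H_\infty'$. Because $\epsilon$ is arbitrary, part (i) still holds when they are replaced by consistent estimates. The researcher must supply the noise-to-signal bound $M^2T^{-2\zeta}$.

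\section{Conclusion}\label{sec:conc}

Our results have three implications.
\begin{enumerate}[1.]
\item With as many shocks as variables, the size and the decay of the misspecification are perfect substitutes. Conventional inference is possible exactly when $\zeta+s>1/4$, and least-squares LP delivers it. With more shocks than variables, MPQW's condition $\zeta>1/4$ cannot be weakened.
\item What matters for LP coverage is the smallest lag length that the researcher is prepared to use. Above that floor, and below a very large ceiling, the selection rule is asymptotically irrelevant.
\item If the misspecification is large and only its size can be bounded, the LP interval should be recentered and widened. Under Gaussian shocks, no other estimator gives an asymptotically shorter fixed-length interval.
\end{enumerate}
The analysis assumes i.i.d.\ shocks, stationarity, and a fixed horizon. Extensions to conditional heteroskedasticity and unit roots remain open, as does the exact constant beyond the boundary when $s>0$.

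\appendix

\section{Further theoretical results}\label{app:further}

The following proposition drives all our upper bounds. It requires neither a nearby VAR nor invertibility.

Let $Z_t\equiv(y_t',\dots,y_{t+h}')'$. For $0\leq q\leq\infty$, let $Z_t^{(q)}$ be its residual from the population projection on $y_{t-1},\dots,y_{t-q}$. Put
\[
\delta_q^2\equiv E\|Z_t^{(q)}-Z_t^{(\infty)}\|^2,\qquad\Lambda_p\equiv1+\sum_{q=0}^{p-1}\delta_q^2 .
\]
The sequence $\delta_q$ is bounded and non-increasing. Let $\hat E_p$ denote the average over the $T_p\equiv T-h-p$ dates $t=p+1,\dots,T-h$. Let $\hat\Omega(p)$ be the average outer product of the least-squares residuals of $Z_t$ on $y_{t-1},\dots,y_{t-p}$ over these dates.

\begin{prop}\label{prop:general}
Let $y_t=\Psi(L)\eps_t$, where $\Psi(L)$ is one-sided and $\eps_t$ satisfies Assumption~\ref{asn:model}(i). Suppose that
\begin{equation}\label{eq:psi}
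|\Psi-\Psi_\infty|_1\to0,\qquad|\Psi_\infty|_1<\infty,\qquad\operatorname{rank}\Psi_\infty(z)=n\ \text{ for }|z|=1,
\end{equation}
and that $\pu(\log T)^2/T\to0$. Then there are non-random scalars $f_p$ and matrices $\Xi_p$, with $\max_{p\leq\pu}|f_p|\to0$ and $\|\Xi_p\|\leq C\Lambda_p/T$, such that uniformly over $1\leq p\leq\pu$,
\[
\hat\Omega(p)=\hat E_p[Z_t^{(p)}Z_t^{(p)\prime}]-f_p\var(Z_t^{(\infty)})+\Xi_p+o_p(T^{-1/2}).
\]
\end{prop}
\begin{proof}See Appendix~\ref{pf:general}.\end{proof}

Here and below, a remainder is uniform in $p$ if its maximum over $p$ has the stated order. Assumption~\ref{asn:model} implies \eqref{eq:psi}, with $\Psi_\infty=A_\infty^{-1}H_\infty$ if $\zeta>0$ and $\Psi_\infty=A_\infty^{-1}H_\infty(I+\alpha_\infty)$ if $\zeta=0$.

\section{Proofs}

The lemmas cited here are proved in Appendix~\ref{app:lemmas}. Let $Z_t^\circ$ be the part of $Z_t$ that is due to $\eps_t,\dots,\eps_{t+h}$. Let $R_t^{(p)}\equiv Z_t^{(p)}-Z_t^\circ$, which involves only earlier shocks. Put $\Omega\equiv\var(Z_t^\circ)$ and $\rho\equiv T^{-\zeta}\pl^{-\kappa}$, and note that $\rho\to0$.

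\subsection{Proof of Proposition~\ref{prop:lp}}\label{pf:lp}

All remainders are uniform over $\pl\leq p\leq\pu$. By Lemma~\ref{lem:omit}, $\var(Z_t^{(\infty)})=\Omega+O(\rho^2)$ and $\delta_q^2\leq E\|R_t^{(q)}\|^2\leq CT^{-2\zeta}q^{-2\kappa}$ for $q\geq p_0$. Since $\sum_{1\leq q<p}q^{-2\kappa}\leq C(p^{1-2\kappa}+\log T)$,
\[
\Lambda_p/T\leq C(\rho^2\pu+\log T)/T=o(\rho^2+T^{-1/2}).
\]

For any $i,i',\ell,\ell'$, the products $\eps_{i,t-\ell}\eps_{i',t-\ell'}$, once centered, are martingale differences in $t$ with variance at most $C$. Doob's inequality gives
\[
E\max_p\big|(\hat E_p-E)[\eps_{i,t-\ell}\eps_{i',t-\ell'}]\big|\leq CT^{-1/2}.
\]
Expanding in the shocks and using Lemma~\ref{lem:omit}(ii), we obtain
\[
(\hat E_p-E)[Z_t^{(p)}Z_t^{(p)\prime}-Z_t^\circ Z_t^{\circ\prime}]=o_p(T^{-1/2}).
\]
Doob's inequality also gives $(\hat E_p-E)[Z_t^\circ Z_t^{\circ\prime}]=S+O_p(\pu^{1/2}/T)$, where
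\[
S\equiv T^{-1}\sum_{t=1}^T(Z_t^\circ Z_t^{\circ\prime}-\Omega)=O_p(T^{-1/2}).
\]
Proposition~\ref{prop:general} now yields
\begin{equation}\label{eq:omega}
\hat\Omega(p)/(1-f_p)=\Omega+S+\var(R_t^{(p)})+o_p(\rho^2+T^{-1/2}).
\end{equation}

For a candidate covariance matrix $G$ of $Z_t$, let $G_{xx}$ be its leading $j^*\times j^*$ block. Let $G_{xy}$ hold the covariances of these $j^*$ elements with $y_{i^*,t+h}$. By Frisch--Waugh, $\hat\beta_h(p)=\beta(\hat\Omega(p))$, where $\beta(G)\equiv e_{j^*}'G_{xx}^{-1}G_{xy}$. The map $\beta$ is homogeneous of degree zero and is smooth near the limit of $\Omega$.

The first $j^*$ elements of $Z_t^\circ$ are $x_t=\tilde H(\eps_{1,t},\dots,\eps_{j^*,t})'$. Triangularity gives $e_{j^*}'\Omega_{xx}^{-1}x_t=\eps_{j^*,t}/H_{j^*j^*}$, so $\beta(\Omega)=\theta_{h,T}$. The residual of the outcome element of $Z_t^\circ$ on $x_t$ is $H_{j^*j^*}\xi_t$. Since $d\beta=e_{j^*}'\Omega_{xx}^{-1}(dG_{xy}-dG_{xx}\Omega_{xx}^{-1}\Omega_{xy})$, the derivative of $\beta$ at $\Omega$ is $dG\mapsto g_1'\,dG\,g_2$, for bounded vectors with $g_1'Z_t^\circ=\xi_t$ and $g_2'Z_t^\circ=\eps_{j^*,t}$. A Taylor expansion based on \eqref{eq:omega} gives
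\begin{equation}\label{eq:exp}
\hat\beta_h(p)-\theta_{h,T}=\frac1T\sum_{t=1}^T\xi_t\eps_{j^*,t}+g_1'\var(R_t^{(p)})g_2+o_p(\rho^2+T^{-1/2}).
\end{equation}
The middle term is $O(\rho^2)$. Since the expansion is uniform, we may set $p=\hat p$. \qed

\subsection{Proof of Corollary~\ref{cor:cover}}\label{pf:cover}

Consider the variables $\eps_{k,t+r}\eps_{j^*,t}$ with $1\leq r\leq h$, or with $r=0$ and $k>j^*$. They are orthonormal across $(k,r,t)$, and they form a stationary $h$-dependent vector process. Since $c_r\to\bar c_r$, it follows that $T^{-1/2}\sum_t\xi_t\eps_{j^*,t}\overset{d}{\to}N(0,V)$.

Up to a factor tending to one, $T$ times the squared standard error is the ratio of the residual variance of the outcome to that of $y_{j^*,t}$ given the other regressors. This ratio is a continuous function of $\hat\Omega(\hat p)$ and equals $\var(\xi_t)$ at $\Omega$. By \eqref{eq:omega} it converges in probability to $V$. The result follows from these two limits and Proposition~\ref{prop:lp}. \qed

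\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

Choose $k$ with $H_{i^*k}\neq0$. If $m=n$, let $\nu_t\equiv\eps_{1,t-3T}$. If $m>n$, let $\nu_t\equiv z'\eps_{t-1}$ for a unit vector $z$ with $Hz=0$; Assumption~\ref{asn:model}(iii) then forces $z_{j^*}=0$. Put $x\equiv x_0T^{-\zeta-\kappa}$ with $0<x_0\leq1$, and define $\alpha^\pm$ by
\[
T^{-\zeta}\alpha^\pm(L)\eps_t=xe_{j^*}\nu_t\pm e_k(x^2\eps_{j^*,t-h}-x\nu_{t-h}).
\]
Then $|\alpha^\pm|_1\leq3T^{-\kappa}$ and $\sum_\ell\ell^{2s}\|\alpha_\ell^\pm\|^2\leq Cx_0^2$. Both sequences are therefore admissible for small $x_0$.

We have $A(L)y_t=U_t\pm He_kU_t^*$, where
\[
U_t\equiv H\eps_t+xHe_{j^*}\nu_t,\qquad U_t^*\equiv x^2\eps_{j^*,t-h}-x\nu_{t-h}.
\]
At dates between $-T$ and $T$, the white noise $\nu$ is uncorrelated with $H\eps$ and with $\eps_{j^*}$. Hence, for $t,t'$ in the window $(-\sqrt T,T]$,
\[
\cov(U_t,U_{t'}^*)=1(t=t'-h)\,(x^2-x^2)He_{j^*}=0.
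\]
By Gaussianity, the law of $A(L)y_t$ on this window is the same for both signs. Lemma~\ref{lem:init} gives the claim about total variation.

The terms in $\nu$ do not involve shock $j^*$ at lags up to $h$. Therefore $\theta_{h,T}^+-\theta_{h,T}^-=2x^2H_{i^*k}/H_{j^*j^*}$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}\label{pf:bias}

\emph{Expansion.} Let $\boldsymbol\eps_t$ and $\mathbf v_t$ stack $\eps$ and $v$ over the dates $t,\dots,t+h$. Iterating \eqref{eq:model} expresses $Z_t$ as a linear function of $y_{t-1},\dots,y_{t-p_0}$ plus $\Phi(\boldsymbol\eps_t+T^{-\zeta}\mathbf v_t)$, where $\Phi$ is a bounded matrix. Thus $Z_t^\circ=(\Phi+O(T^{-\zeta}))\boldsymbol\eps_t$, which implies
\[
g_1'\Phi\to(\bar c_0',\dots,\bar c_h'),\qquad g_2'\Phi\to(e_{j^*}',0,\dots,0).
\]
Let $\mathcal P$ project on the orthogonal complement of $y_{t-1},\dots,y_{t-p}$ within the span of the shocks dated before $t$. Then $R_t^{(p)}=\mathcal PZ_t=T^{-\zeta}\Phi\,\mathcal P\mathbf v_t$ and $\mathcal Pv_t=v_t^{(p)}$. Hence, uniformly in $p$,
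\[
T^{2\zeta}g_1'\var(R_t^{(p)})g_2=\sum_{r=0}^h\bar c_r'E[v_{t+r}v_{j^*,t}^{(p)}]+o(1).
\]
Now $v_{t+r}-v_{t+r}^{(p)}$ is a linear combination of $y_{t+r-1},\dots,y_{t+r-p}$, with coefficients that are bounded by Lemma~\ref{lem:env}. The terms dated before $t$ are orthogonal to $v_t^{(p)}$. The remaining terms number at most $h$ and are elements of $Z_t$, and
\[
E[Z_tv_t^{(p)\prime}]=E[R_t^{(p)}v_t^{(p)\prime}]=O(T^{-\zeta}).
\]
We may therefore replace $v_{t+r}$ by $v_{t+r}^{(p)}$. The expansion follows from \eqref{eq:exp} and $\zeta\leq1/4$.

\emph{Range.} For $z\in\mathbb C^m$, let $q_\omega(z)\equiv\operatorname{Re}\{c(\omega)'z\,\bar z_{j^*}\}$. Let $d_1\equiv\operatorname{Re}\,e_{j^*}'c(\omega)$, and let $d_2$ be the norm of the other $m-1$ elements of $c(\omega)$. The Hermitian form $q_\omega$ has the same non-zero eigenvalues as
\[
\begin{pmatrix}d_1&d_2/2\\d_2/2&0\end{pmatrix}.
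\]
Its range over $\|z\|\leq1$ is therefore $[\lambda_-(\omega),\lambda_+(\omega)]$. If $x_t=F(L)\eps_t$, Parseval's identity gives
\[
Q(x)=\frac1{2\pi}\int_{-\pi}^\pi\sum_{k=1}^mq_\omega\big(F(\exp(-\mathrm i\omega))e_k\big)\,d\omega .
\]
So $b_-E\|x_t\|^2\leq Q(x)\leq b_+E\|x_t\|^2$. The bounds follow from $E\|v_t^{(p)}\|^2\leq E\|v_t\|^2\leq M^2$.

\emph{Sharpness.} Fix $\|z\|<1$ and $\omega\notin\pi\mathbb Z$, and let
\begin{equation}\label{eq:lf}
F(L)\equiv M\sqrt{2/J}\sum_{\ell=1}^J\operatorname{Re}\{z\exp(\mathrm i\ell\omega)\}\,e_1'L^\ell .
\end{equation}
As $J\to\infty$, $\sum_\ell F_{\ell+r}F_\ell'\to M^2\operatorname{Re}\{z\bar z'\exp(\mathrm ir\omega)\}$ for each $r$. Hence $\sum_\ell\|F_\ell\|^2<M^2$ for large $J$, and $Q(F(L)\eps)\to M^2q_\omega(z)$. By continuity, this limit can be made arbitrarily close to either bound.

Fix such an $F$ and take $\alpha(L)=L^{3T}F(L)$. We have $y_t=A(L)^{-1}H(\eps_t+T^{-\zeta}v_t)$, and the coefficients of $A(L)^{-1}$ decay geometrically. So $\sum_{\ell=1}^{\pu}\|\cov(v_t,y_{t-\ell})\|^2\to0$. By Lemma~\ref{lem:env}, $\max_{p\leq\pu}E\|v_t-v_t^{(p)}\|^2\to0$, and thus $b_T(p)\to Q(F(L)\eps)$ uniformly. \qed

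\subsection{Proof of Proposition~\ref{prop:minimax}}\label{pf:minimax}

If $\zeta<1/4$, then $T^{2\zeta}\chi_T\to B>0$. If $\zeta=1/4$, then $\chi\equiv\sqrt T\chi_T$ is constant, and $\chi>B$ because $a<1/2$.

By Proposition~\ref{prop:bias}, $\tilde\beta_h-\theta_{h,T}$ is the sum of $T^{-1}\sum_t\xi_t\eps_{j^*,t}$, a non-random term of absolute value at most $T^{-2\zeta}B$, and $o_p(\chi_T)$. Part (i) follows in both cases. We prove (ii) in three steps.

\emph{Step 1: Two families with the same law.} Use \eqref{eq:lf} to choose polynomials $F^\pm$ with $\sum_\ell\|F_\ell^\pm\|^2<M^2$. Write $Q^\pm\equiv Q(F^\pm(L)\eps)$. We can make $B'\equiv(Q^+-Q^-)/2\in(0,B]$ as close to $B$ as we wish. Let $J\geq h$ bound the degrees of $F^\pm$. For $\mu\in\mathbb R$, put
\[
G_\mu(L)\equiv I+\mu T^{-1/2}\sum_{r=0}^h\bar c_re_{j^*}'L^r .
\]
Consider polynomials $G(L)=I+\sum_{r=0}^JD_rL^r$ with $D_0$ lower triangular. The map from $(D_0,\dots,D_J)$ to the autocovariances of $G(L)\eps_t$ at lags $0,\dots,J$ is smooth. Its derivative at zero sends $(D_0,\dots,D_J)$ to $(D_0+D_0',D_1,\dots,D_J)$. This is a bijection onto tuples whose first entry is symmetric. By the inverse function theorem, there is such a polynomial $G_\mu^\pm=I+O(T^{-2\zeta})$ whose autocovariances equal those of $G_\mu(L)\eps_t$ minus $T^{-2\zeta}$ times those of $F^\pm(L)\eps_t$.

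Define the model $(\mu,\pm)$ by
\[
A_\infty(L)y_t=H_\infty w_t,\qquad w_t\equiv G_\mu^\pm(L)\eps_t+T^{-\zeta}F^\pm(L)\eps_{t-3T}.
\]
It has the form \eqref{eq:model} with $H=H_\infty G_\mu^\pm(0)$ and $|\alpha-L^{3T}F^\pm|_1=O(T^{-\zeta})$. It is therefore admissible, after an arbitrary admissible choice for finitely many small $T$. On the window $(-\sqrt T,T]$, the two terms of $w_t$ are independent. For either sign, $w_t$ thus has the law of $G_\mu(L)\eps_t$ there. Call this law $P_\mu$. By Lemma~\ref{lem:init}, we may treat $\hat\theta$ as a function of $w_t$ on the window.

\emph{Step 2: The impulse responses.} Let $\theta_\infty$ be the response in the VAR $(A_\infty,H_\infty)$. For $G=I+\sum_rD_rL^r$ as above, the response is
\[
\frac{\sum_{r=0}^he_{i^*}'\Psi_{\infty,h-r}G_re_{j^*}}{H_{\infty,j^*j^*}\,e_{j^*}'G_0e_{j^*}}=\theta_\infty+\sum_{r=0}^h\bar c_r'D_re_{j^*}+O(|G-I|_1^2).
\]
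The first $j^*$ elements of $\bar c_0$ vanish, so $\bar c_0'(I+D_0')e_{j^*}=0$. The linear term therefore equals $Q(G(L)\eps)+O(|G-I|_1^2)$. As $Q$ is linear in the autocovariances, the response in model $(\mu,\pm)$ is
\begin{equation}\label{eq:theta}
\theta_{h,T}=\theta_\infty+T^{-1/2}\mu V-T^{-2\zeta}Q^\pm+O(T^{-4\zeta}).
\end{equation}

If $\zeta<1/4$, take $\mu=0$ and $B'>(1-\epsilon)B$. For large $T$, no interval of half-length $(1-\epsilon)\chi_T$ contains both responses. The coverage probability of one of the two models then has lower limit at most $1/2<1-a$, as required.

\emph{Step 3: The case $\zeta=1/4$.} Under $P_\mu$, the stacked vector $w$ is $N(0,I+\Upsilon)$, where $\Upsilon=\mu T^{-1/2}(\mathbf G+\mathbf G')+\Upsilon_2$ and $\|\Upsilon_2\|=O(T^{-1/2})$. Here $\mathbf G$ is the strictly lower triangular block Toeplitz matrix with blocks $\bar c_re_{j^*}'$. Thus $\|\Upsilon\|_\op\to0$ and $\|\Upsilon\|^2\to2\mu^2V$. Expanding the Gaussian likelihood under $P_0$ gives
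\[
\log\frac{dP_\mu}{dP_0}=\tfrac12(w'\Upsilon w-\tr\Upsilon)-\tfrac14\|\Upsilon\|^2+o_p(1)=\mu T^{-1/2}w'\mathbf Gw-\tfrac12\mu^2V+o_p(1).
\]
As in Appendix~\ref{pf:cover}, $T^{-1/2}w'\mathbf Gw\overset{d}{\to}N(0,V)$. So the family is locally asymptotically normal with information $V$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then states the following. For any statistics $X_T$ and any loss $\mathcal L\geq0$ whose sublevel sets are closed symmetric intervals,
\begin{equation}\label{eq:lam}
\sup_{\mathcal I\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\mu\in\mathcal I}E_\mu\mathcal L(X_T-\mu V)\geq E\mathcal L(N(0,V)).
\end{equation}
Fix $\chi'$ with $\max\{B,(1-\epsilon)\chi\}<\chi'<\chi$. Take $X_T\equiv\sqrt T(\hat\theta-\theta_\infty)+(Q^++Q^-)/2$ and
\begin{align*}
\mathcal L(x)&\equiv\tfrac12\,1(|x+B'|>\chi')+\tfrac12\,1(|x-B'|>\chi')\\
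&=\tfrac12\,1(|x|>\chi'-B')+\tfrac12\,1(|x|>\chi'+B').
\end{align*}
By \eqref{eq:theta}, $\sqrt T(\hat\theta-\theta_{h,T})=X_T-\mu V\pm B'+o(1)$ in model $(\mu,\pm)$. If (ii) failed, the left side of \eqref{eq:lam} would be at most $a$. The right side equals $P(|N(B',V)|>\chi')$, which exceeds $a$ when $B'$ is close to $B$. This is a contradiction. \qed

\section{Further proofs}\label{app:lemmas}

\subsection{Auxiliary lemmas}

Call a family of linear processes $\sum_{\ell\in\mathbb Z}F_\ell\eps_{t-\ell}$ \emph{dominated} if $\sum_\ell\sup\|F_\ell\|\leq C$, where the supremum is over the family at a given $T$. The first lemma is a variant of Baxter's (1962) inequality.

\begin{lem}\label{lem:env}
Assume \eqref{eq:psi}. The eigenvalues of $\Gamma_q\equiv\var((y_{t-1}',\dots,y_{t-q}')')$ lie in $[1/C,C]$ for all $q$. For a two-sided filter $F$ and an interval $\mathcal I$ of integers, let $F^{\mathcal I}(L)\eps_t$ be the projection of $F(L)\eps_t$ on $\{y_{t-i}\colon i\in\mathcal I\}$. Then
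\[
\sum_\ell\sup_{\mathcal I}\|F_\ell^{\mathcal I}\|\leq C|F|_1 .
\]
\end{lem}

\begin{proof}
The spectral density of $y_t$ converges uniformly to a continuous positive definite limit, which gives the eigenvalue bounds.

Consider the Banach algebra of matrices $(G_{ik})_{i,k\in\mathbb Z}$ with finite norm $\sum_\ell\sup_i|G_{i,i-\ell}|$. If an element is invertible on $\ell^2(\mathbb Z)$, its inverse belongs to the algebra (Gohberg, Kaashoek, and Woerdeman, 1989; Baskakov, 1990). The block diagonal matrix $I\oplus\Gamma_1\oplus\Gamma_2\oplus\cdots$, with the identity on the non-positive indices, converges in this algebra as $T\to\infty$. Its limit is invertible on $\ell^2(\mathbb Z)$. Inversion is continuous, so the inverses are bounded in the algebra. Hence the $n\times n$ blocks satisfy $\|(\Gamma_q^{-1})_{ik}\|\leq g(i-k)$ for all $q$, where $\sum_\ell g(\ell)\leq C$.

For finite $\mathcal I$, the projection formula gives
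\[
\|F_\ell^{\mathcal I}\|\leq\sum_{i,k\in\mathbb Z}\|\cov(F(L)\eps_t,y_{t-i})\|\,g(i-k)\,\|\Psi_{\ell-k}\|.
\]
This extends to infinite $\mathcal I$ by taking limits. Summing over $\ell$ proves the claim.
\end{proof}

\begin{lem}\label{lem:omit}
Impose Assumptions~\ref{asn:model} and~\ref{asn:lag}, and write $R_t^{(p)}=\sum_\ell F_\ell^{(p)}\eps_{t-\ell}$. Then
\begin{enumerate}[i)]
\item $E\|R_t^{(p)}\|^2\leq CT^{-2\zeta}q^{-2\kappa}$ whenever $p_0\leq q\leq p\leq\infty$ and $q<\infty$;
\item $\sum_\ell\sup_{p\geq\pl}\|F_\ell^{(p)}\|\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that for $q\geq p_0$,
\begin{equation}\label{eq:trunc}
y_t=-\sum_{\ell=1}^q\Pi_\ell y_{t-\ell}+H\eps_t+x_t,
\end{equation}
where $\|\Pi_\ell\|\leq C$, $E\|x_t\|^2\leq CT^{-2\zeta}q^{-2\kappa}$, and the filter of $x_t$ tends to zero in $|\cdot|_1$ when $q=\pl$. If $m>n$, take $\Pi(L)=A(L)$ and $x_t=T^{-\zeta}H\alpha(L)\eps_t$.

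If $m=n$, the filter $U\equiv I+T^{-\zeta}\alpha$ converges in $|\cdot|_1$. By Wiener's lemma its limit has a one-sided, absolutely summable inverse. So $U^{-1}$ exists and converges too, and there is a fixed polynomial $P$ with $|I-PU|_1\leq1/2$. Let $|F|_{2,s}^2\equiv\sum_{\ell\geq0}(1+\ell)^{2s}\|F_\ell\|^2$. Young's inequality and $(1+\sum_{i=1}^k\ell_i)^s\leq k^s\sum_i(1+\ell_i)^s$ give
\[
|F^1\cdots F^k|_{2,s}\leq k^s\sum_{i=1}^k|F^i|_{2,s}\prod_{i'\neq i}|F^{i'}|_1
\]
for one-sided filters $F^1,\dots,F^k$. Applied to $U^{-1}=\sum_{k\geq0}(I-PU)^kP$, this shows that $|U^{-1}|_{2,s}\leq C$.

Set $\Pi\equiv HU^{-1}H^{-1}A$, so that $\Pi(L)y_t=H\eps_t$. Since $U^{-1}=I-T^{-\zeta}\alpha U^{-1}$, we have $|\Pi-A|_{2,s}\leq CT^{-\zeta}$. Hence $\sum_{\ell>q}\|\Pi_\ell\|^2\leq CT^{-2\zeta}q^{-2s}$. Also $\Pi$ converges in $|\cdot|_1$, with limit $A_\infty$ if $\zeta>0$, so $\sum_{\ell>\pl}\|\Pi_\ell\|\to0$. As $|\Psi|_1\leq C$, the process $x_t\equiv-\sum_{\ell>q}\Pi_\ell y_{t-\ell}$ has the required properties.

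Iterating \eqref{eq:trunc} over the dates $t,\dots,t+h$ expresses $Z_t$ as a linear function of $y_{t-1},\dots,y_{t-q}$ plus $Z_t^\circ+\tilde R_t$. Here $\tilde R_t$ is a bounded linear combination of the parts of $x_t,\dots,x_{t+h}$ that involve shocks dated before $t$. For $p\geq q$, $R_t^{(p)}$ is the residual from projecting $\tilde R_t$ on $p$ lags. This proves (i). Part (ii) follows from Lemma~\ref{lem:env} with $q=\pl$.
\end{proof}

\begin{lem}\label{lem:init}
Impose Assumption~\ref{asn:model} with Gaussian shocks. Let $y_t^\dagger=0$ for $t\leq-\sqrt T$, and let $A(L)y_t^\dagger=A(L)y_t$ at later dates. The total variation distance between the laws of $(y_t)_{t=1}^T$ and $(y_t^\dagger)_{t=1}^T$ tends to zero.
\end{lem}

\begin{proof}
Stability gives $E\|y_t-y_t^\dagger\|^2\leq C\exp(-\sqrt T/C)$ for $t\geq1$. The two covariance matrices therefore differ by $o(1)$ in Frobenius norm. The first has eigenvalues at least $1/C$ by Lemma~\ref{lem:env}. So the Kullback--Leibler divergence between the two Gaussian laws tends to zero, and Pinsker's inequality applies.
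\end{proof}

\subsection{Main lemmas}\label{app:chains}

This subsection assumes \eqref{eq:psi}, $\pu\geq T^{9/10}$, and $\pu(\log T)^2/T\to0$. Put
\[
\eta\equiv\pu/T,\qquad K\equiv\lceil\log T\rceil,\qquad\tau\equiv T^{2/5},
\]
so that $K\eta^{1/2}\to0$ and $T_p\geq T/2$. We replace Assumption~\ref{asn:model}(i) by the condition that $\eps_t$ is i.i.d., with a law that may depend on $T$, and
\begin{equation}\label{eq:bdd}
E\eps_t=0,\qquad\var(\eps_t)=I,\qquad E\|\eps_t\|^4\leq C,\qquad\|\eps_t\|\leq3\tau .
\end{equation}

\paragraph{Chains.}
Let $\phi_{j,t}$, $1\leq j\leq\pu$, be $n$-dimensional linear processes such that the family $\{\phi_{j,t+j}\}_j$ is dominated. Let $x_t$ and $\tilde x_t$ be scalar linear processes whose filters have $|\cdot|_1$-norm at most $C$. For $k\geq1$, $\bj\in\{1,\dots,\pu\}^k$, and $\bt=(t_0,\dots,t_k)\in\{1,\dots,T-h\}^{k+1}$, define the scalar \emph{chain}
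\[
X(\bj,\bt)\equiv\prod_{i=0}^k\Big(\phi_{j_i,t_i}\phi_{j_{i+1},t_i}'-E[\phi_{j_i,t_i}\phi_{j_{i+1},t_i}']\Big).
\]
Here $j_0=j_{k+1}=0$, and $\phi_{j_0}$ and $\phi_{j_{k+1}}$ stand for $x$ and $\tilde x$. Factor $i$ has a left \emph{slot} $i^-$ and a right slot $i^+$.

Write the matrix products as sums over coordinates and apply the moment--cumulant formula. This gives $EX=\sum_\pi X_\pi$, where $\pi$ partitions the slots and $X_\pi$ multiplies the joint cumulants of its blocks. Because of the centering, no block is a singleton or consists of the two slots of one factor. The covariance of two chains has the same expansion, restricted to partitions in which some block meets both chains. A partition of one chain is \emph{balanced} if every block consists of one left and one right slot.

\begin{lem}\label{lem:count}
Let $N\leq2K+2$ and $\mathcal B_N\equiv T^N(CN)^{N+1}\eta^{N/2}$.
\begin{enumerate}[i)]
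\item If $N=k+1$, then $\sum_\pi\sum_{\bj,\bt}|X_\pi(\bj,\bt)|\leq\mathcal B_N$. The partitions that are not balanced contribute at most $\mathcal B_N/\pu$.
\item If $N=2k+2$, then $\sum_{\bj,\bt,\bj',\bt'}|\cov(X(\bj,\bt),X(\bj',\bt'))|\leq\mathcal B_N/\pu$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases there are $N$ factors. Expand every slot in the shocks. By domination, at the cost of a factor $C^N$ we may assume that each slot holds a single element of $\eps$, at a fixed lag $\ell$. Slot $i^-$ is then dated $t_i-j_i-\ell_{i^-}$, and slot $i^+$ is dated $t_i-j_{i+1}-\ell_{i^+}$.

\emph{Counting dates.} Fix a partition with $N-d$ blocks, where $d\geq0$. Its term vanishes unless the slots in each block share a date. Since $j_0=0$, the dates determine $t_0,j_1,t_1,\dots$ recursively. So it suffices to count the possible block dates.

Form a graph whose nodes are the blocks, with one edge for each factor joining the blocks of its two slots. Every connected component has at least two edges, so the number of components $\gamma$ is at most $N/2$. Choose a rooted spanning forest. The date of each root takes at most $2T$ values. The date difference along each of the $N-d-\gamma$ forest edges takes at most $3\pu$ values. The number of contributing indices is thus at most
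\begin{equation}\label{eq:count}
3^NT^\gamma\pu^{N-d-\gamma}\leq3^NT^N\eta^{N/2}\pu^{-d}.
\end{equation}

Within a chain the $j$'s telescope: the left dates minus the right dates sum to a constant that depends only on the lags. This is a linear equation in the block dates. As a sum of differences along edges, it can be written in terms of the forest differences alone. Suppose $d=0$, and the partition is not balanced or links two chains. Then some block has a non-zero coefficient in the equation. The equation therefore determines one forest difference, and \eqref{eq:count} improves by a factor $1/\pu$.

\emph{Summing over partitions.} There are at most $4^NN^{N+d}$ partitions with $N-d$ blocks: choose the first slot of each block, and then assign the other $N+d$ slots. For $d=0$, all cumulants are at most one in absolute value, and the claimed bounds follow.

Now let $d\geq1$. A cumulant of order $r$ is at most $r^rE\|\eps_t\|^r\leq(Cr)^r\tau^{\max\{r-4,0\}}$ in absolute value. The block sizes satisfy $\sum(r-2)=2d$. Hence $\sum\max\{r-4,0\}\leq2(d-1)$, each size is at most $4d$, and the sizes above two sum to at most $6d$. The product of the cumulants is therefore at most
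\[
C^N(4d)^{6d}\tau^{2(d-1)}\leq C^N(N^{12}\tau^2)^{d-1}.
\]
By \eqref{eq:count}, the partitions with $d\geq1$ together contribute at most
\[
(\mathcal B_N/\pu)\sum_{d\geq1}(N^{13}\tau^2/\pu)^{d-1}.
\]
The sum is bounded because $\tau^2/\pu\leq T^{-1/10}$.
\end{proof}

For $p\leq\pu$, let $\phi_t=(\phi_{1,t}',\dots,\phi_{p,t}')'$ be a linear transformation of $(y_{t-1}',\dots,y_{t-p}')'$ with identity covariance. Let $x_t$ and $\tilde x_t$ be two elements of $Z_t^{(p)}$, and put $\Delta_p\equiv\hat E_p[\phi_t\phi_t']-I$. Since $x_t$ and $\tilde x_t$ are orthogonal to $\phi_t$,
\begin{equation}\label{eq:W}
W_k(p)\equiv\hat E_p[x_t\phi_t']\,\Delta_p^{k-1}\,\hat E_p[\phi_t\tilde x_t]=T_p^{-k-1}\sum_{\max\bj\leq p<\min\bt}X(\bj,\bt).
\end{equation}
Neither $W_k(p)$ nor $\|\Delta_p\|_\op$ depends on the choice of the basis $\phi_t$. The next lemma contains the key cancellation.

\begin{lem}\label{lem:mean}
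Let $\omega$ be the entry of $\var(Z_t^{(\infty)})$ that corresponds to $(x,\tilde x)$. For $k\leq K$ and $p\leq\pu$, there is a scalar $f_{k,p}$, the same for all entries, such that
\[
|f_{k,p}|\leq(Ck)^{k+1}\eta^{(k+1)/2},\qquad|EW_k(p)-f_{k,p}\,\omega|\leq(Ck)^{k+2}\eta^{(k-1)/2}\Lambda_p/T .
\]
\end{lem}

\begin{proof}
\emph{Step 1: A basis close to the Wold innovations.} Let $y_t^{(q)}$ be the first $n$ elements of $Z_t^{(q)}$. Define
\[
\Sigma\equiv\var(y_t^{(\infty)}),\qquad u_t\equiv\Sigma^{-1/2}y_t^{(\infty)},\qquad r_t^{(q)}\equiv\Sigma^{-1/2}y_t^{(q)}-u_t .
\]
By Lemma~\ref{lem:env}, $\|\Sigma^{-1}\|\leq C$, so $E\|r_t^{(q)}\|^2\leq C\delta_q^2$. The process $y_t$ is a one-sided moving average and hence purely non-deterministic. Its past is therefore spanned by the past of the orthonormal sequence $u_t$. Orthogonalizing from the oldest lag forward gives the basis
\[
\phi_{j,t}\equiv[I+\var(r_t^{(p-j)})]^{-1/2}\big(u_{t-j}+r_{t-j}^{(p-j)}\big)=u_{t-j}+\sum_{\ell\geq0}D_{p-j,\ell}\,u_{t-j-\ell},\qquad j\leq p.
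\]
Set $\phi_{j,t}=0$ for $j>p$. We have $\sum_\ell\|D_{q,\ell}\|^2\leq C\delta_q^2$ and $\|D_{q,0}\|\leq C\delta_q^2$.

For $1\leq\ell\leq h\leq q$, the vector $u_{t-\ell}+r_{t-\ell}^{(q-\ell)}$ is a linear function of $y_{t-1},\dots,y_{t-q}$. It is thus orthogonal to $r_t^{(q)}$. Hence $E[r_t^{(q)}u_{t-\ell}']=-E[r_t^{(q)}r_{t-\ell}^{(q-\ell)\prime}]$, and so $\|D_{q,\ell}\|\leq C\delta_{q-h}^2$.

Next write $x_t=\sum_{\ell\geq-h}\psi_\ell'u_{t-\ell}$ and $\tilde x_t=\sum_{\ell\geq-h}\tilde\psi_\ell'u_{t-\ell}$. The terms with $\ell\leq0$ make up the corresponding elements of $Z_t^{(\infty)}$, so $\omega=\sum_{\ell=-h}^0\psi_\ell'\tilde\psi_\ell$. Using $p\delta_p^2\leq\Lambda_p$, we have altogether
\begin{equation}\label{eq:small}
\sum_{q<p}\sum_{\ell\geq0}\|D_{q,\ell}\|^2+\sum_{q<p}\sum_{\ell=0}^h\|D_{q,\ell}\|+p\sum_{\ell\geq1}\big(\|\psi_\ell\|^2+\|\tilde\psi_\ell\|^2\big)\leq C\Lambda_p .
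\end{equation}
By Lemma~\ref{lem:env}, the processes $u_t$, $x_t$, $\tilde x_t$, and $\phi_{j,t+j}$ are dominated. Their coefficients on $u$ are covariances with $u$. So $\|D_{q,\ell}\|$, $\|\psi_\ell\|$, and $\|\tilde\psi_\ell\|$ have a common bound $g(\ell)$ with $\sum_\ell g(\ell)\leq C$.

\emph{Step 2: Balanced partitions.} By Lemma~\ref{lem:count}(i), the other partitions contribute at most $(Ck)^{k+2}\eta^{(k-1)/2}/T$ to $EW_k(p)$. A balanced partition pairs $i^+$ with $\sigma(i)^-$, where $\sigma$ is a permutation of $\{0,\dots,k\}$ without fixed points. Let $\gamma\leq(k+1)/2$ be its number of cycles. The term for $\sigma$ involves only covariances, so we may evaluate it from the expansions in $u$. Assign a lag $\ell$ to each slot. The assignment contributes only if
\begin{equation}\label{eq:match}
t_i-j_{i+1}-\ell_{i^+}=t_{\sigma(i)}-j_{\sigma(i)}-\ell_{\sigma(i)^-},\qquad i=0,\dots,k.
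\end{equation}
Its contribution is then at most $C^k$ times the product of the norms of the coefficients. Summing \eqref{eq:match} over a $\sigma$-invariant set $\mathcal S$ gives
\begin{equation}\label{eq:flow}
\sum_{i\in\mathcal S}(j_{i+1}-j_i)=\sum_{i\in\mathcal S}(\ell_{i^-}-\ell_{i^+}).
\end{equation}
In particular,
\begin{equation}\label{eq:total}
\sum_{i=0}^k(\ell_{i^-}-\ell_{i^+})=0 .
\end{equation}

Form a graph whose nodes are the cycles of $\sigma$. For $b=1,\dots,k$, edge $b$ joins the cycle containing $b-1$ to the cycle containing $b$. Attach to it the slots $(b-1)^+$ and $b^-$, which hold $\phi_{j_b}$. The graph is connected. Edge $b$ is a bridge, meaning that its removal disconnects the graph, exactly when $\{0,\dots,b-1\}$ is $\sigma$-invariant.

View $j_b$ as a flow along edge $b$. For fixed lags, \eqref{eq:flow} prescribes the net flow at each node. The flows on the $k-\gamma+1$ edges outside a spanning tree thus determine $\bj$. One date per cycle then determines $\bt$. Any edge that is not a bridge lies outside some spanning tree. With $\mathcal N\equiv p^{k-\gamma}T^\gamma$, we conclude:
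\begin{quote}
$(*)$ For fixed lags, \eqref{eq:match} has at most $p\mathcal N$ solutions $(\bj,\bt)$. If $b$ is not a bridge, at most $\mathcal N$ of them have a given value of $j_b$.
\end{quote}

\emph{Step 3: Main parts and remainders.} In every slot that is not attached to a bridge, split the coefficients into a main part and a remainder. For $\phi_j$, the main part is $I$ at lag zero, and the remainder is $D_{p-j,\ell}$. For $x$ and $\tilde x$, the main part consists of the lags $\ell\leq0$. This produces at most $4^{k+1}$ terms. We show that each, summed over the lags and over $(\bj,\bt)$, is at most $C^k\Lambda_p\mathcal N$ in absolute value, apart from a multiple of $\omega$.

(a) \emph{At least two remainders.} Select two of them, and bound the product of their norms by the sum of their squared norms. Consider the squared norm of the first; the second is symmetric. By \eqref{eq:total}, the lag in the second slot is determined by the other lags. The lags in the remaining $2k$ slots sum out to $C^k$ by the common bound $g$. If the first slot is attached to an edge, that edge is not a bridge, and $(*)$ gives the bound $C^k\mathcal N\sum_{q<p}\sum_\ell\|D_{q,\ell}\|^2$. If it is an end slot, $(*)$ gives $C^kp\mathcal N\sum_{\ell\geq1}\|\psi_\ell\|^2$, or the same with $\tilde\psi$. Now apply \eqref{eq:small}.

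(b) \emph{A bridge and at most one remainder.} These terms vanish. Let $b$ be the first bridge. Equation \eqref{eq:flow} with $\mathcal S=\{0,\dots,b-1\}$ reads
\[
j_b+\ell_{(b-1)^+}=\ell_{0^-}+\sum_{0<i<b}(\ell_{i^-}-\ell_{(i-1)^+}).
\]
The left side is at least one. The right side is at most zero if all its slots hold main parts. So one of those slots holds a remainder. For the last bridge $b'$, the set $\mathcal S=\{b',\dots,k\}$ gives
\[
j_{b'}+\ell_{(b')^-}=\ell_{k^+}+\sum_{b'<i\leq k}(\ell_{(i-1)^+}-\ell_{i^-}).
\]
This forces a second remainder, in a disjoint set of slots.

(c) \emph{No bridge and exactly one remainder.} The remainder cannot be in an end slot. Otherwise \eqref{eq:total} would give $\ell_{0^-}=\ell_{k^+}$, with one of these lags positive and the other not. So both end lags lie in $[-h,0]$, and by \eqref{eq:total} the lag of the remainder is at most $h$. By $(*)$, the term is at most $C^k\mathcal N\sum_{q<p}\sum_{\ell\leq h}\|D_{q,\ell}\|$. Again apply \eqref{eq:small}.

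(d) \emph{No bridge and no remainder.} By \eqref{eq:total}, $\ell_{0^-}=\ell_{k^+}=\ell$ for some $\ell\in[-h,0]$. The pairing and the edges link the slots into one path from $0^-$ to $k^+$ and some number $k_\sigma\leq k$ of closed loops. All inner coefficients are identity matrices, so the sum over coordinates equals $n^{k_\sigma}\psi_\ell'\tilde\psi_\ell$.

Let $N_\sigma(\ell)$ be the number of solutions of \eqref{eq:match}. Substituting $j_b-\ell$ for each $j_b$ turns the equations into those for $\ell=0$ and shifts the range of each $j_b$ by at most $h$. By $(*)$, $|N_\sigma(\ell)-N_\sigma(0)|\leq2hk\mathcal N$. The term thus equals $n^{k_\sigma}N_\sigma(0)\,\omega$, up to an error of at most $C^k\mathcal N$.

Finally, set $f_{k,p}\equiv T_p^{-k-1}\sum_\sigma n^{k_\sigma}N_\sigma(0)$, summing over the permutations without bridges. There are at most $(k+1)!$ permutations, $N_\sigma(0)\leq p\mathcal N$, and $\mathcal N/T^{k+1}\leq\eta^{(k-1)/2}/T$. Both claims follow.
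\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}\label{pf:general}

Enlarging $\pu$ if necessary, assume $\pu\geq T^{9/10}$. Steps 1--3 impose \eqref{eq:bdd}, and Step 4 removes it. We now let $\phi_{j,t}$ be the standardized residual from projecting $y_{t-j}$ on $y_{t-1},\dots,y_{t-j+1}$. This basis does not depend on $p$. By Lemma~\ref{lem:env}, the families $\{\phi_{j,t+j}\}_j$ and $\{Z_t^{(p)}\}_p$ are dominated.

\emph{Step 1: Neumann series.} Let $N=2K$. Each diagonal entry of $\Delta_p^N$ is $T_p^{-N}$ times a sum of chains with $N$ factors, in which $x=\tilde x$ is an element of $\phi_t$. Lemma~\ref{lem:count}(i) and Markov's inequality give
\[
P\Big(\max_{p\leq\pu}\|\Delta_p\|_\op>1/3\Big)\leq\sum_{p\leq\pu}3^NE\tr\Delta_p^N\leq nT^2(CN)^{N+1}\eta^{N/2}\to0,
\]
since $N\eta^{1/2}\to0$ and $N\geq2\log T$.

The entry of $\hat\Omega(p)$ that corresponds to the elements $x_t,\tilde x_t$ of $Z_t^{(p)}$ is
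\[
\hat E_p[x_t\tilde x_t]-\hat E_p[x_t\phi_t'](I+\Delta_p)^{-1}\hat E_p[\phi_t\tilde x_t].
\]
We have $\|\hat E_p[\phi_tx_t]\|^2\leq\|I+\Delta_p\|_\op\hat E_p[x_t^2]$, which is uniformly $O_p(1)$ by domination. Since $3^{-K}\leq1/T$, the entry equals, uniformly in $p$,
\begin{equation}\label{eq:neumann}
\hat E_p[x_t\tilde x_t]-\sum_{k=1}^K(-1)^{k-1}W_k(p)+O_p(T^{-1}).
\end{equation}

\emph{Step 2: Fluctuations.} We use the dyadic argument of Rademacher and Menshov. First let $x_t$ and $\tilde x_t$ be single elements of $\eps$ at fixed leads or lags, and define $W_k(p)$ by the right side of \eqref{eq:W}.

Let $J(\bj,\bt)$ be any function with values in $\{1,\dots,T\}$. Every interval $\{1,\dots,p\}$ is a disjoint union of at most $1+\log_2T$ dyadic intervals. For each dyadic interval, consider the sum of the chains whose value of $J$ lies in it. Over the intervals of one length, the variances of these sums add up to at most $\mathcal B_{2k+2}/\pu$, by Lemma~\ref{lem:count}(ii). Cauchy--Schwarz then gives
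\[
E\max_{p\leq\pu}\Big(\sum_{J(\bj,\bt)\leq p}\{X(\bj,\bt)-EX(\bj,\bt)\}\Big)^2\leq(1+\log_2T)^2\,\mathcal B_{2k+2}/\pu .
\]
The index set in \eqref{eq:W} is a difference of two such sets, because
\[
1(\max\bj\leq p<\min\bt)=1(\max\bj\leq p)-1(\max\{\max\bj,\min\bt\}\leq p).
\]
Hence
\[
E\max_{p\leq\pu}|W_k(p)-EW_k(p)|\leq(Ck)^{k+3/2}\eta^{k/2}\,T^{-1/2}\log T .
\]
Chains are bilinear in $(x,\tilde x)$, and $\{Z_t^{(p)}\}_p$ is dominated. The same bound therefore holds when $x_t$ and $\tilde x_t$ are elements of $Z_t^{(p)}$. As $K\eta^{1/2}\to0$, its sum over $k\leq K$ is $O(\eta^{1/2}T^{-1/2}\log T)=o(T^{-1/2})$.

\emph{Step 3: Means.} Put $f_p\equiv\sum_{k\leq K}(-1)^{k-1}f_{k,p}$. Lemma~\ref{lem:mean} and $K\eta^{1/2}\to0$ give $|f_p|\leq C\eta$ and
\[
\Big|\sum_{k=1}^K(-1)^{k-1}EW_k(p)-f_p\,\omega\Big|\leq\frac{\Lambda_p}T\sum_{k=1}^K(Ck)^3(Ck\eta^{1/2})^{k-1}\leq\frac{C\Lambda_p}T .
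\]
Together with \eqref{eq:neumann} and Step 2, this proves the proposition under \eqref{eq:bdd}.

\emph{Step 4: Truncation.} Let $\eps_t$ satisfy Assumption~\ref{asn:model}(i). Let $\eps_t^*$ equal $\eps_t1(\|\eps_t\|\leq\tau)$ minus its mean. The fourth moment bound gives $E\|\eps_t-\eps_t^*\|\leq C\tau^{-3}$. Moreover, $I-\var(\eps_t^*)$ is positive semidefinite with trace at most $C\tau^{-2}$. Write it as $\sum_i\lambda_iz_iz_i'$ with orthonormal $z_i$.

Add to $\eps_t^*$ an independent i.i.d.\ vector that equals each of $\pm\tau z_i$ with probability $\lambda_i/(2\tau^2)$, and zero otherwise. The sum $\bar\eps_t$ satisfies \eqref{eq:bdd} and $E\|\eps_t-\bar\eps_t\|\leq C\tau^{-3}$. The process $\bar y_t\equiv\Psi(L)\bar\eps_t$ has the same second moments as $y_t$. It thus has the same projection coefficients, the same $\delta_q$, and the same $\var(Z_t^{(\infty)})$. Also $E\sum_{t=1}^T\|y_t-\bar y_t\|\leq CT^{-1/5}$.

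Let $Y_p$ be the data matrix with rows $(Z_t',y_{t-1}',\dots,y_{t-p}')$, and let $G_p\equiv Y_p'Y_p/T_p$. Define $\bar Y_p$ and $\bar G_p$ in the same way from $\bar y_t$. Each scalar observation appears at most once in any row or column of $Y_p$. So
\[
\max_p\|Y_p-\bar Y_p\|_\op\leq C\sum_{t=1}^T\|y_t-\bar y_t\|=O_p(T^{-1/5}).
\]
By Step 1 and Lemma~\ref{lem:env}, with probability tending to one the lag blocks of all the $\bar G_p$ have eigenvalues in $[1/C,C]$. The other diagonal block is uniformly $O_p(1)$, so $\max_p\|\bar G_p\|_\op=O_p(1)$. It follows that $\max_p\|G_p-\bar G_p\|_\op=O_p(T^{-7/10})$.

The matrix $\hat\Omega(p)$ is the Schur complement of the lag block of $G_p$. The matrix $\hat E_p[Z_t^{(p)}Z_t^{(p)\prime}]$ is $G_p$ multiplied on each side by a non-random matrix of bounded norm. Under the bounds just obtained, both are Lipschitz functions of $G_p$ in operator norm, with constants that do not depend on $p$. Replacing $\bar y_t$ by $y_t$ therefore changes each of them by $O_p(T^{-7/10})$, uniformly in $p$. \qed

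\end{document}
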